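# Pareto-Improving Data-Sharing Needs a Witness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradwohl and Tennenholtz showed that competing firms can share consumer data in a way that raises profits and harms no consumer. Their mechanisms presume that shared records are genuine. We let firms lie, in a market where any number of firms compete in pairs over uniformly distributed Hotelling consumers. Protocols may use mediators, randomization, quotas, and payments for reports. Payments may not depend on sales or prices, and prices based on second-hand data are public.

We show that no protocol is Pareto-improving unless there is a *witness*: a third firm that knows a consumer whom at least one of her two sellers does not. In particular, two firms on their own can never achieve a Pareto improvement. Conversely, a witness suffices, provided that no seller is the only firm to know a consumer for whom it does not compete. For markets with equal list prices we find the exact trade-off between efficiency and consumer harm when there are no witnesses, and the firm-optimal protocol that never harms a consumer when there are enough witnesses.

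## 1 Introduction

Policymakers want businesses to exchange more of their data (European Commission, 2020). Exchange between competitors is the difficult case, since it may hurt either the firms or their customers. Gradwohl and Tennenholtz (2022) showed that it need not hurt anyone. In their Hotelling duopoly, each firm gives its rival the records of consumers who mildly prefer the rival, but whom the firm currently wins with personalized discounts. These consumers switch to the better product, and both firms gain.

This arrangement requires honesty from a firm that has a reason to lie. A firm that refers a consumer loses her. It would rather deliver the same number of records, with the same statistics, attached to the rival's loyal customers. The rival would then give discounts to people who were going to buy from it anyway. A record is an assertion about someone's preferences, and secure computation cannot certify that such an input is true.

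In this paper we ask whether any protocol overcomes this problem. We extend the model to any number of firms that compete in pairs, each pair on its own Hotelling line. Consumers are uniformly distributed, and each firm on a line knows some consumers there that the other does not. Protocols may be mediated, may link many consumers, and may pay for reports. We impose two restrictions. Payments do not depend on later prices or sales, and a firm without a first-hand record posts its price publicly.

The answer depends on whether the data has a *witness*: a third firm that holds the record of a consumer who is unknown to at least one of her two sellers.

1. **Existence (Theorem 1).** Without a witness, no protocol is Pareto-improving. With a witness, some protocol is, provided that no seller is the only firm to know a consumer for whom it does not compete. This proviso always holds when there are two sellers.
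2. **The cost of having no witness (Theorem 2).** Unverifiable data can still improve efficiency, but some consumers must pay for it. We find the least possible deadweight loss. When list prices are equal, we find it for every bound on consumer harm. The optimal protocols use only the list of firms that know a consumer, and ignore what they know about her.
3. **The value of witnesses (Theorem 3).** Suppose list prices are equal, the proviso holds, and a large enough common fraction of consumers have witnesses. We identify the protocol that maximizes joint profit without ever harming a consumer. Witnesses also make it possible to profit from records that they do not hold.

The main difficulty is the impossibility. The recipient of a report can gain from it, and total surplus can rise, so one cannot argue that reports are worthless. We show instead that the sender's incentive to lie limits how many *marginal* consumers the recipient can face. Whatever the protocol, a small random price increase is at least as attractive to the recipient as it would be if its price were unrelated to the consumer's location. This puts a floor under average prices, and the market without sharing is already at the floor.

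**Organization of the paper** After discussing related work, we present the model and the main theorem in Section 2. Section 3 examines a single segment of consumers and proves the key lemmas. Section 4 treats markets without witnesses, and Section 5 markets with them. Appendix A extends the impossibility to a class of non-uniform distributions, for protocols that never harm a consumer.

**Related literature** We build on Gradwohl and Tennenholtz (2022), whose timing follows Thisse and Vives (1988). Gradwohl and Tennenholtz (2023) study the sale of data to a competitor, and Choe, Cong and Wang (2024) show that giving data away can soften competition. All of these take records to be authentic. So does the work on market segmentation by Bergemann, Brooks and Morris (2015), Elliott et al. (2021), and Haghpanah and Siegel (2023). Our many-firm market generalizes the pairwise competition of Chen and Riordan (2007).

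Truthful sharing in oligopoly has been studied mostly for information about costs. Ziv (1993) shows that payments can induce Cournot rivals to reveal their costs, and Goltsman and Pavlov (2014) show that a mediator can help them even without payments. Here the two instruments together do not yield a Pareto improvement. Dai and Merotto (2026) study when mediation can elicit information in linear-quadratic games, including a Bertrand example. Colin-Mourre, Garrido-Lucero and Loiseau (2026) give a data-sharing contract that deters under-reporting the size of a dataset. Their model has neither false records nor prices.

The closest impossibility result is that of Lin and Liu (2022). They show that a sender who can tamper with messages, while preserving their distribution, conveys nothing useful if her payoff and the receiver's have opposite modularity. Our receiver's payoff is neither supermodular nor submodular, our mediator can randomize, and useful information does get through.

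Finally, several of our tools are borrowed. Lemma 1 uses the envelope argument of Myerson (1981) and Rochet (1987), and Lemma 2(b) is the posted-price argument of Myerson (1981) and Riley and Zeckhauser (1983). Bergemann, Brooks and Morris (2017) bound all equilibria through one family of deviations, and use a loser's most aggressive bid to discipline the winner. Cross-checking reports goes back to Postlewaite and Schmeidler (1986) and Crémer and McLean (1988). The credibility of a disinterested informant appears in Cabrales and Gottardi (2014).

## 2 Model and Preliminaries

There is a finite set of firms and a nonempty set of *lines*, each joining a different pair of firms. Firms on at least one line are *sellers*. Other firms, such as data brokers, may hold data but sell nothing. Production is costless.

Each consumer lies on one line and buys at most one unit, from one of its endpoints. On line $ij$, a consumer at distance $\theta\in[0,1]$ from $i$ values the two goods at $v-t\theta$ and $v-t(1-\theta)$, where $v>2t$. We describe her location by $i$'s *advantage* $w=t(1-2\theta)\in[-t,t]$. Her value for $i$'s good is then $v(w)=v-(t-w)/2>t$.

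A *segment* specifies a line and the set $K$ of firms that know the consumer. We consider only segments of positive mass, and within each the advantage is uniformly distributed. Each firm in $K$ has a *record*, consisting of the consumer's segment and location. Every other firm has a *blank*.

A consumer is *common* if both endpoints of her line know her, *exclusive* if exactly one does, and *anonymous* if neither does. For an exclusive consumer, we call the endpoint with the record the *holder* and the other the *uninformed seller*.

On line $ij$, let $a_{ij}$ be the mass of consumers known to $j$ but not to $i$, and let $b_{ij}$ be the mass of anonymous consumers. We assume $a_{ij},a_{ji}>0$ on every line. Write $a_i=\sum_j a_{ij}$ and $b_i=\sum_j b_{ij}$. Let $\alpha$ and $\beta$ be the total masses of exclusive and anonymous consumers. The four-segment model of Gradwohl and Tennenholtz has two firms, $\alpha=1/2$, and $\beta=1/4$.

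**Definition 1.** A *witness* for an exclusive or anonymous consumer is a firm that knows her but is not an endpoint of her line. The market *has a witness* if the consumers in some segment do.

Events unfold as follows.

1. Some number $N\ge1$ of consumers are drawn independently. Each firm sees its *database*, which has a record or a blank for each of them.
2. Firms send messages to a mediator. The mediator, possibly at random, sends private replies and makes bounded payments to or from the firms.
3. Sellers simultaneously post a public *quote*, a nonnegative price, for each consumer for whom they have a blank.
4. Sellers with records make personalized offers, and consumers buy.

Messages are arbitrary and unverifiable. A message may be a complete plan for a conversation, so multi-round communication is included. So are reciprocal exchanges, statistical tests of a reported database, and the quotas of Jackson and Sonnenschein (2007).

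The last stage has the standard outcome. A common consumer buys from the closer seller at price $|w|$. For an exclusive consumer, let $w$ be the uninformed seller's advantage and $p$ its quote. If $p\le w$, that seller sells at price $p$. Otherwise the holder sells at price $\min\{p,v(w)\}-w$. In both cases the consumer's utility is $(v(w)-p)^+$. An anonymous consumer takes the better of her two quotes, or nothing.

A *protocol* is a mediator together with an equilibrium of stages 2 and 3, in which each firm's strategy is optimal for every database. We require that the mediator not run a deficit in expectation. If records were verifiable, the mediator could reproduce the effect of sharing a record by recommending the quote $w^+$.

Without communication, suppose that the other sellers quote prices $p_j\le t$. Seller $i$'s revenue from a quote $z\in[0,t]$ is

$$\Pi_i(z)=\frac{z}{2t}\sum_j\big[a_{ij}(t-z)+b_{ij}(t+p_j-z)\big],$$

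and quotes above $t$ do no better than $t$. The first-order conditions are

$$\sum_j\big[a_{ij}(t-2p_i^*)+b_{ij}(t+p_j^*-2p_i^*)\big]=0. \tag{1}$$

Solving each for $p_i^*$ gives a contraction, so there is a unique solution. It satisfies $t/2\le p_i^*<t$, with $p_i^*>t/2$ whenever $b_i>0$. We call this equilibrium the *baseline*, and the $p_i^*$ *list prices*.

The market is *balanced* if all list prices equal some $p^*$. In that case

$$a_i(2p^*-t)=b_i(t-p^*)\ \text{ for every seller } i,\qquad \alpha(2p^*-t)=2\beta(t-p^*). \tag{2}$$

The four-segment model is balanced, with $p^*=2t/3$.

We measure profits and welfare per consumer, and statements about all consumers are understood almost everywhere. A consumer's *loss* is her baseline utility minus her expected utility, given her segment and location. A protocol is *Pareto-improving* if no consumer has a positive loss, no firm's expected profit falls, and some firm or consumers as a whole strictly gain. This requires a lower deadweight loss than at the baseline.

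A protocol is *safe* if it meets the stronger requirement that no consumer is ever worse off, whatever the randomization. A safe protocol that raises joint profit can be made Pareto-improving by fixed payments, which do not affect incentives.

Part of our main result uses the following condition, which holds automatically when there are two sellers.

**(W)** No seller is the only firm to know a consumer who is not on one of its lines.

**Theorem 1.** *If the market has no witness, then no protocol is Pareto-improving. If the market has a witness and satisfies (W), then some safe protocol is Pareto-improving.*

The first statement is Proposition 2 below. The second follows from Propositions 3 and 4. Condition (W) is needed only for Proposition 4, which covers the case in which only anonymous consumers have witnesses.

## 3 Warm Up: One Segment

We first determine what the holder's incentives imply on a single segment. Fix a protocol, one of the $N$ consumers, and an exclusive segment with no witness. Let $j$ be the holder and $i$ the uninformed seller. Let $G_w$ be the cdf of $i$'s quote when the consumer is in this segment and $i$'s advantage is $w$.

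The distributions $G_w$ may depend on $w$ in complicated ways. We compare them with one random price that does not depend on $w$.

**Lemma 1.** *Suppose $G_w(t)=1$ for almost every $w>0$. Then there is a random variable $P\in[0,t]$, with cdf $H$, such that for almost every $w\in(0,t)$,*

$$G_w(w)=H(w)\qquad\text{and}\qquad \int_y^w G_w(z)\,dz\ \ge\ \int_y^w H(z)\,dz\quad\text{for all } y\le t. \tag{3}$$

The integrals are signed when $y>w$. We call $P$ the segment's *shadow quote*.

**Proof:** Let $W=\{w\in(0,t):G_w(t)=1\}$. Let $\tau(w)$ be $j$'s expected payoff from payments and from the other $N-1$ consumers, given that this consumer is in the segment at $w$.

Suppose the true advantage is $y$, but $j$ behaves in stages 2 and 3 as if it were $w\in W$. No other firm has this record, and consumers are independent. Play in these stages is therefore distributed exactly as if the advantage were $w$. Since the quote is at most $t$, firm $j$ obtains

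$$\tau(w)+\int(p-y)^+\,dG_w(p)=u_w(y)-y,$$

where

$$u_w(y)=\tau(w)+\int p\,dG_w(p)+\int_0^yG_w(z)\,dz .$$

Define $u(y)=\sup_{w\in W}u_w(y)$ on $[0,t]$. Equilibrium requires $u(y)=u_y(y)$ for $y\in W$. Each $u_w$ is convex, nondecreasing, and 1-Lipschitz, so $u$ is finite and has the same properties. Let $H$ be the right derivative of $u$ on $[0,t)$, with $H=0$ below $0$ and $H=1$ from $t$ on. This is a cdf.

Take $w\in W$ at which $u$ is differentiable. The convex function $u_w$ lies below $u$ and touches it at $w$, so it has the same derivative there. This gives $G_w(w)=H(w)$.

Also $u_w(w)-u_w(y)\ge u(w)-u(y)$, which is the inequality in (3) for $y\in[0,t]$. Both cdfs vanish below $0$, so it holds for $y<0$ as well. ∎

Let $R(p)=p\Pr(w\ge p)$ be the revenue that a fixed quote $p$ earns on the segment. Part (c) of the next lemma drives our impossibility results.

**Lemma 2.** *Under the hypothesis of Lemma 1, and conditional on the segment:*

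*(a) The deadweight loss is $\mathbb E[P^2]/(4t)$.*

*(b) Seller $i$'s revenue is at most $\mathbb E[R(P)]$.*

*(c) Let $\eta>0$, and let $\delta$ be independent and uniform on $[0,\eta]$. If $i$ adds $\delta$ to its quote, its revenue changes by at least $\mathbb E[R(P+\delta)-R(P)]$.*

*(d) $\mathbb E[P]\le w+\int p\,dG_w(p)$ for almost every $w>0$.*

*Only (a) uses the uniform distribution.*

**Proof:** A consumer with $w<0$ buys from $j$, which is efficient and earns $i$ nothing. A consumer with $w>0$ buys from $j$ with probability $1-H(w)$, at a social cost of $w$. Integrating $w(1-H(w))/(2t)$ over $[0,t]$ gives (a).

If $i$ raises its quote by a constant $d\ge0$, its revenue from a consumer at $w>0$ is

$$r_w(d)=\int (p+d)\,\mathbf 1\{p+d\le w\}\,dG_w(p)=wG_w(w-d)-\int_0^{w-d}G_w(z)\,dz .$$

By (3) with $y=0$, the value $r_w(0)$ is at most the same expression with $H$ in place of $G_w$. Integrating over $w$ gives (b).

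For (c), averaging over $d\in[0,\eta]$ gives

$$\mathbb E[r_w(\delta)]-r_w(0)=\frac w\eta\int_{w-\eta}^wG_w(z)\,dz-wG_w(w)+\mathbb E\int_{w-\delta}^wG_w(z)\,dz .$$

By (3), replacing $G_w$ with $H$ leaves the middle term unchanged and weakly lowers the other two. After this replacement, the average over $w$ is $\mathbb E[R(P+\delta)-R(P)]$.

Finally, (3) with $y=t$ gives $\int_w^t(1-G_w)\ge\int_w^t(1-H)$. Hence

$$\int p\,dG_w\ \ge\ \int(p-w)^+dG_w\ \ge\ \mathbb E(P-w)^+\ \ge\ \mathbb E[P]-w,$$

which is (d). ∎

If there were no anonymous consumers, part (b) would show that reports cannot raise the recipient's revenue. With anonymous consumers this conclusion fails, because the recipient profits from telling the two kinds of consumer apart. We will use part (c) instead.

## 4 Markets Without Witnesses

Throughout this section the market has no witness. Thus only the holder knows an exclusive consumer, and nobody knows an anonymous one. In particular, the quotes to an anonymous consumer are independent of her location on her line. We fix a protocol and one of the $N$ consumers. All bounds hold for each of the $N$ separately.

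### 4.1 A Floor on Average Quotes

Call the consumer *contestable* for $i$ if she is on one of $i$'s lines, $i$ has a blank, and either she is anonymous or $i$'s advantage is positive. Quotes earn revenue only from contestable consumers.

**Lemma 3.** *Almost surely, a seller's quote to a contestable consumer is at most $t$.*

**Proof:** Suppose that, with positive probability, the consumer is contestable for $i$ and $i$'s quote lies in a set $E$. Then the quotes in $E$ earn positive revenue. Otherwise $i$ could replace them with a small $z>0$, which sells to every contestable consumer with $w>z$. In particular, quotes to contestable consumers are almost surely at most $v$.

Let $\bar p\le v$ be the largest essential supremum of such quotes over all sellers, attained by $i$. Suppose $\bar p>t$, and set $c=\max\{(t+\bar p)/2,\ \bar p-t\}\in(t,\bar p)$.

A quote $p\ge c$ earns nothing from exclusive consumers. From an anonymous consumer whose other quote is $p'\le\bar p$, it earns in expectation

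$$p\left(\min\left\{\frac{t+p'-p}{2t},\ \frac{v-p}{t}\right\}\right)^+,$$

where the first ratio is at most $1$ because $p\ge\bar p-t$.

Now $p(t+p'-p)$ is strictly decreasing for $p\ge c$. The second ratio is the minimum only if $p\ge v-t>v/2$, and there $p(v-p)$ is strictly decreasing. So revenue is strictly decreasing on $[c,\infty)$ wherever it is positive.

By the first paragraph, $i$'s quotes above $c$ earn positive revenue. Lowering them to $c$ is therefore strictly profitable, a contradiction. ∎

Lemma 1 now applies to every exclusive segment. Let $P_{ij}$ be the shadow quote of the segment counted by $a_{ij}$. If $b_{ij}>0$, let $x_{ij}$ be $i$'s expected quote to an anonymous consumer on line $ij$. Terms with $b_{ij}=0$ are omitted below.

**Proposition 1.** *Every protocol satisfies*

$$\sum_{i,j}a_{ij}\,\mathbb E[P_{ij}]+\frac12\sum_{i,j}b_{ij}\,x_{ij}\ \ge\ t\left(\frac\alpha2+\beta\right), \tag{4}$$

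*where the sums are over ordered pairs of endpoints. The baseline satisfies (4) with equality.*

**Proof:** Let seller $i$ add $\delta$ to its quote, with $\delta$ uniform on $[0,\eta]$ and $\eta<v-2t$. This affects neither payments nor sales to other consumers.

Since $R(p)=p(t-p)^+/(2t)$, Lemma 2(c) shows that revenue on an exclusive segment changes by at least

$$\mathbb E[\delta(t-2P_{ij})-\delta^2]/(2t)$$

per unit mass.

For an anonymous consumer with quotes $p_i,p_j\le t$, revenue changes from $p_i(t+p_j-p_i)/(2t)$ to $(p_i+\delta)(t+p_j-p_i-\delta)^+/(2t)$. This change is at least

$$[\delta(t+p_j-2p_i)-\delta^2]/(2t).$$

The deviation is not profitable. Dividing by $\mathbb E[\delta]$ and letting $\eta\to0$ gives

$$\sum_j\big[a_{ij}(t-2\mathbb E[P_{ij}])+b_{ij}(t+x_{ji}-2x_{ij})\big]\le0 .$$

Summing over $i$ and using $\sum_{i,j}b_{ij}=2\beta$ yields (4). At the baseline, each of these inequalities is the equality (1). ∎

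### 4.2 No Pareto Improvement

Protecting consumers caps every term on the left of (4), so none of the terms can fall.

**Proposition 2.** *If no consumer has a positive loss, then the deadweight loss is at least its baseline value. Hence no protocol is Pareto-improving.*

**Proof:** By Lemma 3, an anonymous consumer at $i$'s end of line $ij$ has expected utility $v-x_{ij}$. Expected utility is continuous in location. So if all losses are at most $h$, then

$$x_{ij}\le p_i^*+h. \tag{5}$$

Here $h=0$.

An exclusive consumer with $w>0$ has expected utility $v(w)-\int p\,dG_w$, so $\int p\,dG_w\le p_i^*$. Letting $w\downarrow0$ in Lemma 2(d) gives $\mathbb E[P_{ij}]\le p_i^*$.

Since the baseline satisfies (4) with equality, all of these bounds must bind. That is, $\mathbb E[P_{ij}]=p_i^*$ and $x_{ij}=p_i^*$.

The deadweight loss per unit mass is $\mathbb E[P_{ij}^2]/(4t)$ on an exclusive segment, $\mathbb E[(p_i-p_j)^2]/(4t)$ on an anonymous one, and zero on a common one. By Jensen's inequality, each is at least its baseline value. ∎

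### 4.3 Welfare-Optimal Protocols

Firms can improve efficiency if some consumers are allowed to lose. The next theorem says by exactly how much.

**Theorem 2.** *Suppose the market has no witness.*

*(a) The least deadweight loss over all protocols is $\alpha t/16$.*

*(b) Suppose also that the market is balanced, and let $h\ge0$. Among protocols in which no consumer's loss exceeds $h$, the least deadweight loss is*

$$\frac{\alpha\,q(h)^2}{4t},\qquad\text{where}\quad q(h)=\max\left\{\frac t2,\ p^*-\frac\beta\alpha h\right\}.$$

*Both minima are attained by protocols in which firms report only which firms know the consumer.*

In the four-segment model, verifiable sharing removes all deadweight loss and harms nobody (Gradwohl and Tennenholtz, 2022). Unverifiable sharing removes at most $7/16$ of it. Reaching that level costs some consumers $t/3$, which is half the list price.

**Proof:** We begin with the lower bounds. Let $\bar P=\sum a_{ij}\mathbb E[P_{ij}]/\alpha$. By Lemma 2(a) and Jensen's inequality, the deadweight loss is at least $\alpha\bar P^2/(4t)$.

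Since $x_{ij}\le t$, inequality (4) gives $\bar P\ge t/2$. In a balanced market the right side of (4) equals $(\alpha+\beta)p^*$, so (4) and (5) give $\bar P\ge p^*-\beta h/\alpha$.

For attainment, fix $q\in[t/2,t)$ and $\lambda\in[0,1]$, and treat each consumer separately. Each firm reports either a blank or the set $K$. Reports are *consistent* if, for some $K$, the members of $K$ report $K$ and all other firms report blanks.

- If the reports are inconsistent, every firm pays a large fine.
- If they are consistent and $K\neq\emptyset$, each member of $K$ is paid $t$, and the other sellers are advised to quote $q$.
- If all reports are blank, all sellers are advised to quote $q$ with probability $\lambda$, and $t$ otherwise.

Fixed fees cover the expected payments.

Truthful reporting is optimal for the following reasons. A lie about a record held by several firms is always inconsistent. A firm with a blank that claims a record creates an inconsistency whenever another firm has a record, which happens with positive probability. Gains from lying are bounded, so a large fine deters both lies. The only consistent lie of a sole holder is to report a blank. This forfeits $t$ and raises the rival's quote by at most $t-q$.

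A seller advised to quote $t$ faces an anonymous consumer and a rival quote of $t$, so $t$ is optimal. A seller advised to quote $q$ earns, from a quote $z\le t$, an amount proportional to

$$z\big[a_i(t-z)+\lambda b_i(t+q-z)\big],$$

and it earns no more from quotes above $t$ than from $t$. So $q$ is optimal if

$$a_i(2q-t)=\lambda b_i(t-q). \tag{6}$$

Anonymous consumers receive equal quotes, so the deadweight loss is $\alpha q^2/(4t)$.

Taking $q=t/2$ and $\lambda=0$ proves (a), and also (b) when $\beta=0$. Otherwise take $q=q(h)$ and

$$\lambda=\frac{\alpha(2q-t)}{2\beta(t-q)}.$$

By (2), this lies in $[0,1]$ and satisfies (6) for every seller. Exclusive consumers weakly gain. Anonymous consumers lose $t-\lambda(t-q)-p^*=\alpha(p^*-q)/\beta\le h$. ∎

In the protocol for part (b), the gain of exclusive consumers exactly equals the loss of anonymous ones. The firms therefore capture the entire efficiency gain. They have a reason to share unverifiable data, and the cost falls on the consumers about whom no data exists.

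## 5 Markets with Witnesses

### 5.1 Cheap Talk

A witness has no stake in the consumer it reports on. When that consumer is exclusive, this suffices to carry out part of the mechanism of Gradwohl and Tennenholtz by direct messages.

**Proposition 3.** *If some exclusive segment has a witness, then there is a safe, Pareto-improving protocol that uses only direct messages and fixed payments. If every seller is the uninformed seller of such a segment, then every seller can strictly gain with no payments at all.*

**Proof:** For each seller $i$ that is the uninformed seller of a witnessed exclusive segment, choose one such segment and one of its witnesses. Let $c_i$ be the mass of the segment, and let $\varepsilon_i=\varepsilon/c_i$ for a small $\varepsilon>0$.

The witness may send $i$ a *tip*, which is a number in $[p_i^*-\varepsilon_i,p_i^*)$. It sends $w$ exactly when the consumer is in the chosen segment and $w$ lies in this interval. Seller $i$ quotes the tip if it receives one, and $p_i^*$ otherwise. All other sellers quote their list prices.

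A tip can only lower $i$'s quote, and no other firm gains from that. So a false tip never helps the witness. A truthful tip concerns a consumer who is not on the witness's lines, so sending it costs nothing.

After a tip, quoting $w$ is optimal for $i$. Without a tip, $i$ faces its baseline population, less some consumers who would not have bought at $p_i^*$. Revenue at $p_i^*$ is unchanged and revenue at other quotes is weakly lower, so $p_i^*$ remains optimal. No quote rises, so the protocol is safe.

On each tipped consumer, $i$ gains at least $t/2-\varepsilon_i$ and the holder loses at most $\varepsilon_i$. Joint profit therefore rises for small $\varepsilon$.

Every seller that receives tips receives the same mass $\mu=\varepsilon/(2t)$ of them. Its net gain is at least $\mu(t/2-\varepsilon_i-\sum_l\varepsilon_l)$, which is positive for small $\varepsilon$. ∎

### 5.2 Witnesses for Anonymous Consumers

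Suppose next that only anonymous consumers have witnesses. Nobody can then confirm a holder's records, yet these records can now be put to use.

The obstacle in Section 4 was that a seller who discounts to exclusive consumers wants to raise its price to everyone else. A witness can remove this temptation by identifying some of the seller's loyal customers to its rival, who then quotes them zero. These customers still buy at the list price, but some would leave if it rose.

Let $q_i=(t+p_i^*)/3\in[t/2,p_i^*]$, and fix probabilities $\lambda_i$. The *referral protocol* treats each consumer separately. Each firm reports its record or blank. If the reports could not have come from a single consumer in some segment, every firm pays a large fine.

A seller that reports being the only firm with a record may also *refer* the consumer to any other sellers it chooses. For a referral to $i$ it is paid $\lambda_i(p_i^*-q_i)$. Fixed fees cover the expected payments.

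Each seller $i$ that reported a blank then receives one of four recommendations, and is told which one it is.

1. **Tip.** If the consumer is exclusive, has a witness, and $i$ is her uninformed seller with advantage $w\in[p_i^*/2,p_i^*)$, quote $w$.
2. **Guard.** If she is anonymous on line $ij$, has a witness, and $j$'s advantage is at least $p_j^*$, quote $0$.
3. **Discount.** If she was referred to $i$, then with probability $\lambda_i$, quote $q_i$.
4. **Default.** In all other cases, quote $p_i^*$.

In the intended play, firms report truthfully and follow recommendations. A sole holder refers a consumer to her uninformed seller $i$ exactly when $w\ge q_i$, and always refers her to the remaining sellers.

**Lemma 4.** *Assume (W). If following the default recommendation is optimal for every seller, then the intended play is a safe equilibrium. Per unit mass, joint profit on an exclusive segment with uninformed seller $i$ rises by*

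$$\frac{(p_i^*)^2}{8t}\ \text{ if it has a witness,}\qquad \lambda_i\frac{(2p_i^*-t)^2}{12t}\ \text{ if it does not.}$$

*Joint profit on other segments is unchanged.*

**Proof:** Non-sellers have nothing to gain from lying. As in the proof of Theorem 2, the fine deters every lie by a seller except an undetectable lie by a sole holder.

By (W), a seller who is a sole holder has an exclusive consumer on one of its own lines. Its undetectable lies trigger no tips or guards, so only its referrals matter. Referrals to sellers off the consumer's line cost it nothing. A referral to her uninformed seller changes its payoff by

$$\lambda_i\big[(p_i^*-q_i)+(q_i-w)^+-(p_i^*-w)^+\big].$$

This is zero for $w\le q_i$ and nonnegative otherwise, so the intended referrals are optimal.

Following a tip is optimal. A guard cannot sell at any positive quote, so quoting zero is optimal. After a discount recommendation, revenue is proportional to $z(t-\max\{z,q_i\})^+$, which is maximized at $q_i$ because $q_i\ge t/2$. No quote exceeds its list price, so the protocol is safe.

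Guards change no sale. Tips raise joint profit by

$$\int_{p_i^*/2}^{p_i^*}\frac{2w-p_i^*}{2t}\,dw=\frac{(p_i^*)^2}{8t}.$$

A discount of size $d$, given to all consumers with $w\ge p_i^*-d$, changes joint profit by

$$\gamma(d)=R(p_i^*-d)-R(p_i^*)-\int_{p_i^*-d}^{p_i^*}\frac{p_i^*-w}{2t}\,dw=\frac{d(2p_i^*-t)-3d^2/2}{2t}. \tag{7}$$

This is maximized at $d=p_i^*-q_i$, where it equals $(2p_i^*-t)^2/(12t)$. ∎

**Proposition 4.** *Assume (W). If some anonymous segment has a witness and no exclusive segment does, then the referral protocol is safe and raises joint profit for suitable $\lambda$.*

**Proof:** Let the witnessed segment have mass $c$ and lie on line $ij$. Since $b_i>0$, we have $t/2<q_i<p_i^*$. Take $\lambda_i=\lambda>0$ small and all other $\lambda_l=0$. By Lemma 4, it suffices to check the default recommendations.

A seller's own guard recommendations remove from its default population only consumers it could not have won. Its rivals' guards leave its revenue unchanged at quotes up to its list price, and weakly lower it above. So the default is optimal for every seller other than $i$.

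For seller $i$, discounts remove $\lambda r(z)$ from the default revenue at quote $z$, where

$$r(z)=a_i\,z\,(t-\max\{z,q_i\})^+/(2t).$$

We consider three ranges of $z$.

- If $z\in[q_i,p_i^*]$, then $r(z)\ge r(p_i^*)$, so deviating is no more attractive than at the baseline.
- If $z<q_i$ or $z>t$, then $\Pi_i(p_i^*)-\Pi_i(z)$ is bounded away from zero. Deviating remains unprofitable for small $\lambda$.
- If $z\in[p_i^*,t]$, the guards cause $i$ to lose the witnessed consumers with $w\in[p_i^*,z)$. Without guards they would have bought, because $z\le t\le p_i^*+p_j^*$. This costs at least $c\,p_i^*(z-p_i^*)/(2t)$. For small $\lambda$, that outweighs $\lambda(r(p_i^*)-r(z))\le\lambda a_i(z-p_i^*)/2$. ∎

This completes the proof of Theorem 1.

### 5.3 Firm-Optimal Protocol

With enough witnesses every referral can be honored, and no safe protocol does better for the firms.

**Theorem 3.** *Consider a balanced market satisfying (W). Suppose that, on every line, a fraction $\rho$ of each holder's exclusive consumers and a fraction $\rho$ of the anonymous consumers have witnesses. Then every safe protocol raises joint profit by at most*

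$$\alpha\left[\rho\,\frac{(p^*)^2}{8t}+(1-\rho)\,\frac{(2p^*-t)^2}{12t}\right].$$

*If $\rho\ge1-p^*/t$, the referral protocol with all $\lambda_i=1$ attains this bound.*

The threshold $1-p^*/t$ never exceeds $1/2$, and in the four-segment model it is $1/3$. In that model a witnessed record is worth $t/18$, as much as in the verifiable optimum of Gradwohl and Tennenholtz. An unwitnessed record is worth nothing when $\rho=0$, and exactly one-sixth as much as a witnessed one once $\rho\ge1/3$.

**Proof:** We first prove the bound. Common and anonymous consumers are allocated efficiently at the baseline, so a safe protocol cannot earn more from them. Quotes to exclusive consumers must be at most $p^*$.

An exclusive consumer with $0<w<p^*$ therefore yields at most $\max\{w,p^*-w\}$, and any other yields at most her baseline price. This bounds the gain on a witnessed segment by $(p^*)^2/(8t)$.

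On an unwitnessed segment, Lemma 1 applies, with $P\le p^*$. The uninformed seller earns at most $\mathbb E[R(P)]$, by Lemma 2(b). The holder earns at most $(p^*-w)\Pr(P>w)$ from a consumer at $w$. So the joint gain is at most $\mathbb E[\gamma(p^*-P)]\le(2p^*-t)^2/(12t)$, by (7).

For attainment, Lemma 4 leaves only the default recommendations to check. Fix a seller $i$, normalize $t=1$, and write $p=p^*$. By (2), we may rescale masses so that $a_i=1-p$ and $b_i=2p-1$.

Let $D(z)$ be twice the mass of default consumers who buy at quote $z$. Then $D(p)=b_i+\rho a_i(1-p)$. Define

$$s^-=b_i+(1-\rho)a_i,\qquad s^+=b_i+\rho(a_i+b_i).$$

Direct calculation gives

$$D(p)-ps^-=(1-p)(\rho-1+p)\ge0,\qquad ps^+-D(p)=(2p-1)(\rho-1+p)\ge0. \tag{8}$$

A quote $z<p$ is unprofitable if $z(D(z)-D(p))\le(p-z)D(p)$.

- For $z\in[p/2,p)$, tips have removed the witnessed exclusive consumers that the cut would attract. So $D(z)-D(p)\le s^-(p-z)$, and (8) suffices.
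- For $z<p/2$, we have $D(z)-D(p)\le(a_i+b_i)(p-z)$. Now $D(p)\ge ps^-$ by (8), and $D(p)\ge\rho a_ip$ because $b_i\ge\rho a_i(2p-1)$. Adding these gives $D(p)\ge(a_i+b_i)p/2$, which suffices.

It remains to consider higher quotes.

- For $z\in(p,1]$, the guards give $D(z)=D(p)-s^+(z-p)$. Hence $zD(z)-pD(p)=(z-p)(D(p)-zs^+)\le0$, by (8).
- For $z\ge1$, we have $zD(z)\le zb_i[(1-\rho)(1+p-z)^++\rho(2p-z)^+]$. The right side is nonincreasing in $z$ and equals $D(1)$ at $z=1$.

So the default quote is optimal. ∎

## 6 Conclusion

In the markets studied here, Pareto-improving data-sharing depends on who else holds the data. If each record that could be shared is held only by a firm competing for that consumer, then no combination of mediation, quotas, and payments for reports can benefit the firms without harming some consumer. A third party with overlapping data changes this, and can make even the records it does not hold useful.

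For regulators, this suggests two things. A profitable exchange of unverified data between two rivals deserves scrutiny, particularly for its effect on consumers who appear in neither database. And independent copies of data have value as a check, even when they add no new information.

Our results do not cover contracts contingent on sales or prices, secret offers based on second-hand data, or consumers who choose among three or more sellers. Within the model, two cases remain open: existence when (W) fails and only anonymous consumers have witnesses, and the firm-optimal protocol for $0<\rho<1-p^*/t$.

## Appendix

### A Robustness: Non-Uniform Consumer Distributions

Now let each segment have its own continuous, positive density on $[-t,t]$, and suppose the market has no witness. Let $R_{ij}$ be the revenue function of the segment counted by $a_{ij}$. Let $f_{ij}$ be the density of $i$'s advantage among the anonymous consumers on line $ij$.

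Take as the baseline a pure equilibrium without communication in which every $p_i^*$ lies in $(0,t)$. Call it *regular* if:

1. Each $R_{ij}$ is strictly concave on $[0,p_i^*]$.
2. On each line with $b_{ij}>0$, the function $(p_i+p_j)f_{ij}(p_i-p_j)$ on $[0,p_i^*]\times[0,p_j^*]$ is maximized only at $(p_i^*,p_j^*)$.

The second condition holds, for example, if the density is highest at the indifferent consumer. Uniform distributions satisfy both conditions.

**Theorem 4.** *If the market has no witness and the baseline is regular, then under every safe protocol almost every consumer buys from the same seller, at the same price, as at the baseline.*

**Proof:** Safety implies that $i$'s quote to an exclusive consumer on its lines is at most $p_i^*$. The same holds for anonymous consumers. Their quotes are independent of location, and a quote above $p_i^*$ would harm those near $i$, since $p_i^*<t$. Thus Lemma 1 applies, and $P_{ij}\le p_i^*$.

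Let $i$ add $\delta$ to its quote as in Proposition 1, with $\eta<t-\max_l p_l^*$. All revenue functions are continuously differentiable on the relevant range. On an anonymous segment, the derivative of $i$'s revenue is

$$\Pr(w\ge p_i-p_j)-p_if_{ij}(p_i-p_j).$$

Apply Lemma 2(c), divide by $\mathbb E[\delta]$, let $\eta\to0$, and sum over sellers. This gives

$$\sum_{i,j}a_{ij}\,\mathbb E[R_{ij}'(P_{ij})]+\sum_{\text{lines }ij}b_{ij}\Big(1-\mathbb E\big[(p_i+p_j)f_{ij}(p_i-p_j)\big]\Big)\le0 .$$

At the baseline the left side is zero, by the first-order conditions. By regularity, each term is uniquely minimized at the baseline prices. Hence, almost surely, $P_{ij}=p_i^*$ and anonymous consumers are quoted list prices.

It remains to determine the actual quotes on an exclusive segment.

For $0<w<p_i^*$, inequality (3) with $y=p_i^*$ gives $\int_w^{p_i^*}G_w\le0$. So the quote is $p_i^*$.

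For $w>p_i^*$, seller $i$ makes the sale. If its quote were below $p_i^*$ with positive probability, then always quoting $p_i^*$ would earn strictly more from these consumers and the same from all others. So the quote is again $p_i^*$.

For $w\le0$, take $y\in(0,p_i^*)$ whose quote is $p_i^*$. The holder must not gain by treating $w$ as $y$, nor by treating $y$ as $w$. Adding these two conditions gives

$$\int\big[(p-w)-(p-y)^+\big]\,dG_w(p)\ \ge\ y-w .$$

The integrand equals $\min\{p,y\}-w$, so the quote is almost surely at least $y$. Letting $y\uparrow p_i^*$ shows that it equals $p_i^*$. ∎
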